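\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}
\title{Exponentially Many Vertices in the Delay-Power Tradeoff with Arbitrary Arrival and Small Circuit Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the efficient computation of the optimal delay-power tradeoff can be extended. For i.i.d. arrivals of at most $A$ packets, a buffer of size $Q$, and convex power, Chen, Chen, Lee, and Shroff trace the whole tradeoff curve in at most $AQ$ iterations. We fix any continuously differentiable and strictly convex power law, such as the Shannon law, and add any sufficiently small positive circuit power. When $A$ and the peak rate grow in proportion to $Q$, we construct i.i.d. arrivals for which the curve has $2^{\Omega(Q)}$ vertices. Moreover, the optimal rate in one queue state alternates between two values $2^{\Omega(Q)}$ times as the power constraint is relaxed. Without circuit power, and under the same scaling, the polygon of all feasible delay-power pairs can have $2^{\Omega(Q)}$ vertices. Both bounds are tight up to the constant in the exponent. They rule out exact enumeration of the vertices in polynomial time, but do not rule out approximation.
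\end{abstract}

\section{Introduction}
In this paper, we study the number of vertices of the optimal delay-power tradeoff curve of a single buffered link. Each vertex is a different deterministic scheduler. Their number therefore measures how many schedulers are needed to cover all power constraints, and it bounds from below the cost of computing the curve.

The tradeoff was treated by dynamic programming in \cite{collins,berry}. For Bernoulli batch arrivals and convex power, it was shown in \cite{chen16} that the curve is piecewise linear and is attained by threshold policies. Chen, Chen, Lee, and Shroff \cite{chen17} extended this to arbitrary i.i.d. arrivals. They showed that the feasible region is a convex polygon, and gave an algorithm that walks along its optimal boundary in at most $AQ$ iterations and $O(A^2Q^4)$ operations. The approach was carried over to Markovian arrivals in \cite{zhao}.

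The polygonal geometry does not depend on convex power. It holds for general multi-objective Markov Decision Processes (MDPs), where it also supports walks from vertex to vertex \cite{li,luo}. It is thus natural to hope that the algorithm of \cite{chen17} has an efficient counterpart for more realistic power models. The first candidate is \emph{circuit power}, a constant paid whenever the transmitter is on. For schedules with deadlines, circuit power can be handled by a convex reformulation \cite{nan}. In the related inventory problem, a fixed cost added to a convex cost can produce disconnected production regions \cite{lu}. That result concerns the shape of one optimal policy, rather than the number of policies along a tradeoff curve.

Lower bounds on this number are known for less structured problems. Parametric linear programs can have exponentially many breakpoints \cite{murty}, and two-objective MDPs with $n^{\Omega(\log n)}$ Pareto vertices are given in \cite{etessami}. These constructions are free to choose the constraints, or the transition graph and its costs. A queue leaves little of this freedom. All states share one arrival distribution and one power function, and the delay cost is linear. We know of no earlier superpolynomial lower bound for this model.

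We show that the arrival distribution alone can create exponential complexity. For a fixed smooth strictly convex law and a fixed small circuit power, the worst-case number of vertices is $2^{\Theta(Q)}$ when the largest arrival and the peak rate are proportional to $Q$. In the model of \cite{chen17} itself, the same is true of the feasible polygon. Our examples make the optimality equation iterate the tent map. Creating linear pieces by repeated folding is a known idea, used for neural networks in \cite{telgarsky}, and chains of choosing and averaging states appear in \cite{condon}. Our contribution is to realize such a chain inside one queue with a prescribed power function.

Section II gives the system model, and Section III states the bounds. Section IV describes the construction common to both lower bounds. Section V discusses the consequences for algorithms, and Section VI concludes. The longer proofs are in the appendices.

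\section{System Model}
We use the model of \cite{chen17}. A timeslot starts with $q\in\{0,\dots,Q\}$ packets in the buffer. The scheduler transmits $s\in\{0,\dots,S\}$ of them at power $P_s$, leaving the \emph{residual} $z=q-s$. Then $a\in\{0,\dots,A\}$ packets arrive with probability $\alpha_a$, independently of the past. Here $A\le S$, and the mean arrival $E_a$ is positive. To exclude overflow and underflow, the residual must satisfy
\[
0\le z\le B:=Q-A .
\]

We identify a stationary policy with its steady-state probabilities $x_{q,z}$ on the feasible pairs $(q,z)$, as in the linear program of \cite{chen17}. These form the polytope
\begin{equation}
\mathcal X=\Big\{x\ge0:\ \sum_{q,z}x_{q,z}=1,\quad \sum_z x_{q,z}=\sum_{q',z}\alpha_{q-z}\,x_{q',z}\ \text{ for all }q\Big\}.
\end{equation}
The average power is $P=\sum P_{q-z}x_{q,z}$, and the average residual is $Y=\sum z\,x_{q,z}$. By Little's Law, the average delay is $D=1+Y/E_a$. Let $\mathcal R$ be the polygon of feasible pairs $(P,D)$, and let $\mathcal L$ be its Pareto-optimal boundary. A policy is optimal for the constraint $P_{\rm th}$ if it minimizes $D$ subject to $P\le P_{\rm th}$.

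Let $\varphi:[0,1]\to\mathbb R$ be continuously differentiable and strictly convex, with $\varphi(0)=0$. Set $\Gamma=\varphi'(1)-\varphi'(0)$. We consider the power function
\begin{equation}\label{power}
P_s=\varphi(s/S)+K\,\mathbf 1\{s>0\},
\end{equation}
where $K\ge0$ is the circuit power. The Shannon law with peak spectral efficiency $\beta$ is $\varphi(x)=2^{\beta x}-1$.

\section{Number of Vertices of the Tradeoff Curve and the Feasible Region}
In the following, $c>0$ and $B_0$ are absolute constants.

\subsection{Lower Bound with Circuit Power}
\begin{theorem}\label{thm1}
For every $\varphi$ there is $K_0>0$ with the following property. Suppose that $0<K\le K_0$ and $B=\lfloor 2KS/\Gamma\rfloor\ge B_0$. Let $A=S$ and $Q=S+B$. Then there is an arrival distribution, with all $\alpha_a$ positive and rational, such that
\begin{enumerate}
\item The curve $\mathcal L$ has at least $2^{cB}$ vertices.
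\item There are a state $q^*$, a rate $s^*$, and at least $2^{cB}$ power constraints $P^{(0)}<P^{(1)}<\cdots$ with the following property. Every policy optimal for $P^{(j)}$ visits $q^*$ with positive probability. In that state it transmits $s^*$ packets if $j$ is even, and $s^*-3$ packets if $j$ is odd.
\end{enumerate}
If $\varphi''$ is continuous and positive on $[0,1]$, each $\alpha_a$ can be written with $O(Q)$ bits.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For fixed $\varphi$ and $K$, we have $B=\Theta(Q)$, so the bound is $2^{\Omega(Q)}$. The circuit power may also vanish as the system grows. The bound remains superpolynomial as long as $KS/\log S\to\infty$.

\subsection{Lower Bound without Circuit Power}
\begin{theorem}\label{thm2}
For every $\varphi$ there is $\varepsilon>0$ with the following property. Suppose that $K=0$ and $B_0\le B\le\varepsilon S$. Let $A=S$ and $Q=S+B$. Then there is an arrival distribution, with all $\alpha_a$ positive and rational, for which $\mathcal R$ has at least $2^{cB}$ vertices.

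For the same distribution and any concave power function $P_s=\theta s-\varphi(s/S)$, where $\theta$ is a constant, conclusions 1) and 2) of Theorem \ref{thm1} hold. The bound on the number of bits is the same as in that theorem.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

For increasing $\varphi$, the first statement is under exactly the assumptions of \cite{chen17}. The vertices that it produces lie on the high-power side of $\mathcal R$.

\subsection{Matching Upper Bounds}
There can be $2^{\Theta(Q\log Q)}$ deterministic policies, but only singly exponentially many vertices.

\begin{theorem}\label{thm3}
Let $A\le S$, $Q$, and the arrival distribution be arbitrary. If $P_s$ is convex on $\{1,\dots,S\}$, then $\mathcal L$ has at most $2^{O(Q)}$ vertices. If $P_s$ is convex on $\{0,\dots,S\}$, then $\mathcal R$ has at most $2^{O(Q)}$ vertices. The constants are absolute.
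\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\section{Construction of the Arrival Distributions}
The construction rests on the identity
\[
\tfrac12(u+v)-\min\{u,v\}=\tfrac12|u-v| .
\]
The scheduler supplies the minimum by choosing between two residuals. Two equally likely arrivals supply the average. Each stage of the construction thus folds a cost difference once, which doubles its number of sign changes. The difficulty is to connect many stages through a single arrival distribution, while canceling the delay cost that would otherwise dominate these differences.

\subsection{The Lagrangian Relaxation Problem}
We minimize $P+\lambda Y$ for $\lambda>0$, using the following standard criterion.

\begin{lemma}\label{verify}
For a function $W$ on $\{0,\dots,B\}$, let $h(q)=\min_z\{P_{q-z}+W(z)\}$, where $z$ ranges over the feasible residuals. Suppose that, for some constant $g$,
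\begin{equation}\label{bellman}
W(y)+g=\lambda y+\sum_a\alpha_a h(y+a),\qquad 0\le y\le B .
\end{equation}
Then $x\in\mathcal X$ minimizes $P+\lambda Y$ if and only if it is supported on pairs $(q,z)$ that attain the minimum in $h(q)$.
\end{lemma}
\begin{IEEEproof}
Averaging (\ref{bellman}) over the residual distribution of $x$ gives
$P+\lambda Y=g+\sum x_{q,z}[P_{q-z}+W(z)-h(q)]$.
Every bracket is nonnegative. The sum vanishes for a steady state of any policy that always chooses a minimizer.
\end{IEEEproof}

Adding $\theta s$ to $P_s$ adds $\theta E_a$ to the power of every policy, and positive rescaling also preserves our claims. Define
\[
C(x)=\frac{4S}{\Gamma}\Big[\varphi(x/S)-\varphi'(0)\,x/S\Big],\qquad \kappa=\frac{4KS}{\Gamma}.
\]
Then $C(0)=C'(0)=0$ and $C'(S)=4$. It suffices to treat two cases, labeled by a sign $\sigma$:
\[
\sigma=1:\quad P_s=C(s)+\kappa\,\mathbf 1\{s>0\};\qquad\qquad \sigma=-1:\quad P_s=-C(s).
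\]

Let $\eta$ be a sufficiently small absolute constant with $1/\eta$ an integer, and take $B_0$ sufficiently large in terms of $\eta$. In estimates involving $\eta$, the constants in $O(\cdot)$ are absolute and independent of $\eta$.

By uniform continuity of $\varphi'$, there is $\varepsilon>0$ such that, whenever $B\le\varepsilon S$, there are integers $s_0,s_1$ with
\begin{equation}\label{windows}
C'\le\eta\ \text{on }[0,10B],\qquad |C'-1|\le\eta\ \text{on }[s_0-10B,s_0+10B],\qquad |C'-3|\le\eta\ \text{on }[s_1-10B,s_1+10B].
\end{equation}
These intervals are disjoint and lie in $[0,S]$. Call a state \emph{large} if it is within $9B$ of $s_0$ or $s_1$. In a large state, every residual in $\{0,\dots,B\}$ is feasible and has a positive rate.

Let $\gamma>0$ be the smaller of $\eta$ and
\[
\min\big\{C(x-\tfrac12)-2C(x)+C(x+\tfrac12):\ x\in\tfrac12\mathbb Z,\ \tfrac12\le x\le S-\tfrac12\big\}.
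\]
Set $\zeta=\gamma/(20B)$ and $\zeta_k=\zeta(\eta/2)^{k+1}$.

\subsection{Levels, Arrivals, and a Reference Policy}
Let $m$ be the largest even integer with $n:=8(m+2)\le\eta^2B/8$. Then $m\ge cB$. Put $r=3m+6$. Given an integer $z_0$, to be fixed later, define the \emph{levels}
\[
(z_{3j},z_{3j+1},z_{3j+2})=z_0+8j+(0,2,5)\quad(0\le j\le m+1),\qquad z_r=z_0+n,\qquad z_{r+1}=B .
\]
Write $\delta_i=z_{i+1}-z_i$ and $d=\delta_r$.

Stage $k$, for $0\le k\le m+1$, occupies the block of three levels numbered $b(k)$. For $\sigma=1$, let $b(k)=k$. For $\sigma=-1$, let $b(2j)=m/2-j$ and $b(2j+1)=m/2+1+j$. In both cases $b(m+1)=m+1$, and $\sigma b(k+1)$ increases strictly with $b(k)$. Define
\[
i(k)=3b(k)+1,\qquad u_k=z_{i(k)},\qquad v_k=u_k+3,\qquad X_k=u_{k+1}+s_0+4 ,
\]
where $X_k$ is defined for $k\le m$. The scheduler will choose between the residuals $u_k$ and $v_k$ in state $X_k$.

The \emph{switching points} $\tau_0,\dots,\tau_r$ are
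\begin{align*}
(\tau_{i(k)-1},\tau_{i(k)},\tau_{i(k)+1})&=X_k+\sigma\big(-\tfrac32,0,\tfrac32\big),\qquad 0\le k\le m,\\
(\tau_{r-3},\tau_{r-2},\tau_{r-1})&=s_0+\tfrac12+\sigma B\,(2,4,5),\\
\tau_r&=s_1+\tfrac12\ \text{ if }\sigma=1,\qquad \tau_r=s_0+\tfrac12-7B\ \text{ if }\sigma=-1 .
\end{align*}
The sequence $\sigma\tau_i$ increases by at least one at each step. In a large state $q$, the \emph{reference policy} leaves the residual
\[
\pi(q)=z_i,\qquad i=\#\{j:\sigma(q-\tau_j)>0\}.
\]

Both constructions use the arrivals in the table below, where the parameters $\chi_k\in[0,2]$ remain to be chosen. Each construction adds \emph{short} arrivals and one \emph{reset} arrival, and defines $\pi$ on the states $q\le2B+1$.

\begin{center}
\begin{tabular}{llll}
\toprule
Arrival & Size $a$ & Probability & Value of $\pi(y+a)$\\
\midrule
link & $s_0,\ s_0+2,\ s_0+4$ & $\eta,\ \eta,\ 2\eta$ & one of $z_0,\dots,z_{r-3}$\\
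probe & $s_0+3\sigma B$ & $\eta$ & $u_{m+1}$ for all $y$\\
tuning, $0\le k\le m$ & $\tau_r-\frac12-u_k$ & $3\chi_k/d$ & $z_r$ or $B$, changing between $y=u_k$ and $u_k+1$\\
\bottomrule
\end{tabular}
\end{center}

We next prescribe relative costs on the levels. Set
\[
\Phi_i(q)=C(q-z_i)-C(q-z_{i+1}),\qquad \Delta_i=\sigma\Phi_i(\tau_i).
\]
Let $\Delta_i^*=\Delta_i+\zeta_k$ if $i=i(k)$ for some $k\le m$, and $\Delta_i^*=\Delta_i$ otherwise.

\begin{lemma}\label{levels}
Suppose that $V(z_{i+1})-V(z_i)=\Delta_i^*$ for $0\le i\le r$. In a large state $q$, the level $\pi(q)$ minimizes $P_{q-z}+V(z)$ over all levels $z$. Every other level is worse by at least $\gamma/2$, except that $v_k$ is worse by exactly $\zeta_k$ when $q=X_k$.
\end{lemma}
\begin{IEEEproof}
The cost of $z_{i+1}$ minus that of $z_i$ is
\[
\sigma[\Phi_i(\tau_i)-\Phi_i(q)]+(\Delta_i^*-\Delta_i).
\]
The function $\Phi_i$ increases by at least $\gamma$ over each half-integer step. If $q\ne\tau_i$, the difference therefore has the sign of $\sigma(\tau_i-q)$ and magnitude at least $\gamma-\zeta\ge\gamma/2$. The only integer switching points are the $X_k$, where the difference is $\zeta_k$.
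\end{IEEEproof}

\subsection{Folding the Cost Differences}
Suppose that the reset arrival has probability at least $1/2$, and that $\pi$ always responds to it with residual $0$. Write $\osc f=\max f-\min f$. For any function $e$, called the \emph{source}, the linear system
\begin{equation}\label{poisson}
f(y)+\text{const}=e(y)+\sum_a\alpha_a f(\pi(y+a))\quad(0\le y\le B),\qquad f(0)=0,
\end{equation}
implies $\osc f\le\osc e+\frac12\osc f$. Hence it has a unique solution, which satisfies $\osc f\le2\osc e$ and depends continuously on the data.

Fix $0<\lambda_0\le3$. Let $V$ be the solution with source $\lambda_0y+\sum_a\alpha_aP_{y+a-\pi(y+a)}$, and let $U$ be the solution with source $y$. Thus $V+(\lambda-\lambda_0)U$ is the relative cost of $\pi$ at multiplier $\lambda$.

\begin{lemma}\label{fold}
In this setting, assume the following.
\begin{itemize}
\item[(a)] Some set $\mathcal Y$ of residuals is closed under $\pi$ and contains $0$ and all levels, but no other point of $[z_0,z_r]$. Short arrivals never lead from $\mathcal Y$ to any $u_k$ or $v_k$.
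\item[(b)] $V(z_{i+1})-V(z_i)=\Delta_i^*$ for $0\le i\le r$, and $U(v_k)-U(u_k)=-\eta^{k+1}/2$ for $0\le k\le m$.
\item[(c)] In every state $q=y+a$ with $0\le y\le B$ and $\alpha_a>0$, each feasible $z\ne\pi(q)$ satisfies
\[
P_{q-z}+V(z)\ge P_{q-\pi(q)}+V(\pi(q))+\gamma/2,
\]
except for $z=v_k$ in state $q=X_k$.
\end{itemize}
Then conclusions 1) and 2) of Theorem \ref{thm1} hold, with $2^m+1$ in place of $2^{cB}$, for an arrival distribution whose entries are positive rationals of $O(B+\log(S/\gamma))$ bits.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

If $\varphi''$ is continuous and positive, then $\gamma=\Omega(1/S)$, which gives the stated bit length. It remains to satisfy (a)--(c) in each of the two cases.

\section{Consequences for Computing the Optimal Tradeoff Curve}
Any algorithm that lists the vertices of $\mathcal L$ needs $2^{\Omega(Q)}$ steps on the instances of Theorem \ref{thm1} with fixed $\varphi$ and $K$. For $\varphi(x)=x^2$ and rational $K$, the input has size polynomial in $Q$, and any single point of the curve can still be found in polynomial time by Linear Programming. The obstacle is the size of the output, so no complexity assumption is involved.

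Conclusion 2) also excludes any description of the optimal policies in which the rate in each state moves monotonically with the power constraint. Theorem \ref{thm2} shows that, even for convex power, a polynomial-time walk along $\mathcal L$ cannot in general be continued around $\mathcal R$.

These are worst-case statements. They need $A$ and $S$ to grow with $Q$, and the constant $c$ is small. In addition, the two competing rates differ in relative cost by an exponentially small amount. Our results therefore say nothing against approximate curves or nearly optimal threshold policies.

\section{Conclusion}
In this paper, we showed that a small circuit power raises the worst-case number of vertices of the delay-power tradeoff curve from polynomial to $2^{\Theta(Q)}$. This holds for every continuously differentiable, strictly convex power law, when the largest arrival and the peak rate are proportional to $Q$. Without circuit power, the feasible polygon has the same worst-case growth. We leave open whether superpolynomial growth is possible when $A$ and $S$ are fixed and only the buffer grows.

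\appendices

\section{Proof of Lemma \ref{fold}}
For $t\in[0,2]$, define $T_0(t)=1-t$ and $T_{k+1}(t)=2|T_k(t)|-1$. Then $|T_k|\le1$. At the points $t_j=j2^{1-m}$, $0\le j\le2^m$, we have $T_m(t_j)=(-1)^j$. We solve (\ref{bellman}) at $\lambda=\lambda_0+\zeta t$ in Parts I and II, perturb the arrivals in Part III, and count vertices in Part IV.

\textbf{Part I. A Correction to the Reference Cost}

Let $G(X_k)=G_k:=\zeta_k\min\{0,T_k(t)\}$ for $0\le k\le m$, and let $G=0$ elsewhere. Let $\psi$ solve (\ref{poisson}) with source $\sum_a\alpha_aG(y+a)$. This source lies in $[-\zeta/2,0]$, so $\osc\psi\le\zeta$.

We claim that $\psi$ vanishes on $\mathcal Y$, except for the values
\begin{equation}\label{psi}
\psi(u_{k+1})=2\eta\,[\psi(u_k)+G_k],\qquad \psi(v_{k+1})=\eta\,[\psi(u_k)+\psi(v_k)],\qquad 0\le k\le m .
\end{equation}
In particular, $\psi(u_0)=\psi(v_0)=0$. Since $\mathcal Y$ is closed, the restriction of (\ref{poisson}) to $\mathcal Y$ has a unique solution. It suffices to check this candidate, with the constant $\eta\psi(u_{m+1})$.

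The probe contributes exactly that constant. Reset, short, and tuning arrivals contribute zero. A link arrival $s_0+j$, $j\in\{0,2,4\}$, leads to $u_k$ or $v_k$ only when $k\le m$ and $|y+s_0+j-X_k|\le1$. This means
\[
y+j\in u_{k+1}+\{3,4,5\}.
\]
Hence $u_{k+1}-1\le y\le u_{k+1}+5$, and (a) forces $y\in\{u_{k+1},v_{k+1}\}$. For $y=u_{k+1}$, only $j=4$ qualifies. It gives state $X_k$ and residual $u_k$. For $y=v_{k+1}$, the values $j=0,2$ qualify. They give states $X_k\pm1$, one with residual $u_k$ and one with residual $v_k$. This proves (\ref{psi}).

\textbf{Part II. The Optimality Equation}

Set $W=V+\zeta tU+\psi$ and $E_k=\psi(v_k)-\psi(u_k)$. By (b) and Lemma \ref{levels}, the $W$-cost of $v_k$ minus that of $u_k$ in state $X_k$ is $\zeta_k(1-2^kt)+E_k$. We claim that
\begin{equation}\label{tent}
\zeta_k(1-2^kt)+E_k=\zeta_kT_k(t),\qquad 0\le k\le m .
\end{equation}
This holds for $k=0$. If it holds for $k$, then (\ref{psi}) gives
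\[
E_{k+1}=\eta E_k-2\eta G_k=2\zeta_{k+1}\big(|T_k|-1+2^kt\big),
\]
which is (\ref{tent}) for $k+1$.

Since $\osc U\le2B$, we have $\osc(W-V)\le(4B+1)\zeta\le\gamma/4$. Every alternative excluded by (c) thus remains worse than $\pi(q)$ by at least $\gamma/4$. Together with (\ref{tent}), this gives
\[
h(q)=P_{q-\pi(q)}+W(\pi(q))+G(q)
\]
in all the states considered in (c). Adding the equations for $V$, $\zeta tU$, and $\psi$ now yields (\ref{bellman}).

At $t=t_j$, the minimizer in state $X_m$ is $u_m$ for even $j$ and $v_m$ for odd $j$. The minimizer is $0$ after a reset, and $u_{m+1}$ after a probe. Each of these minimizers beats all alternatives by at least $\zeta_m$.

\textbf{Part III. Positive Rational Probabilities}

Fix $t=t_j$, and let $\alpha'$ be another distribution on $\{0,\dots,A\}$. Consider the compact convex set of functions $W'$ with $W'(0)=0$ and $\osc(W'-W)\le\zeta_m/2$. All such functions have the minimizers just listed. Let $h'$ be the minimum cost for $W'$, and map $W'$ to the function
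\[
y\mapsto\lambda y+\sum_a\alpha_a'h'(y+a),
\]
shifted to vanish at $0$. Up to a constant, the image differs from $W$ by
\[
\sum_a\alpha_a(h'-h)(y+a)+\sum_a(\alpha_a'-\alpha_a)h'(y+a).
\]
The function $h'-h$ takes values between the extremes of $W'-W$, and it vanishes after a reset. Also $|h'|=O(S)$. The displayed function therefore has oscillation at most $\zeta_m/4+O(S)\|\alpha'-\alpha\|_1$.

If $\|\alpha'-\alpha\|_1$ is at most a small constant times $\zeta_m/S$, the map sends the set into itself. By Brouwer's theorem it has a fixed point, which solves (\ref{bellman}) for $\alpha'$. The required accuracy does not depend on $j$. It can be met by positive rationals of $O(B+\log(S/\gamma))$ bits. From now on we use such an $\alpha'$.

\textbf{Part IV. Vertices and Power Constraints}

Put $\lambda^{(j)}=\lambda_0+\zeta t_j$, and let $x$ minimize $P+\lambda^{(j)}Y$. By Lemma \ref{verify}, probes give the residual $u_{m+1}$ positive probability. The link of size $s_0+4$ then gives $X_m$ positive probability. In that state, $x$ leaves $u_m$ if $j$ is even and $v_m$ if $j$ is odd. Hence no policy is optimal for two consecutive multipliers.

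Choose a vertex of $\mathcal L$ that is optimal for $\lambda^{(j)}$, with power $P^{(j)}$ and average residual $Y^{(j)}$. Consecutive vertices are distinct. Comparing their costs at the two multipliers gives $Y^{(j+1)}<Y^{(j)}$ and $P^{(j+1)}>P^{(j)}$. This proves conclusion 1).

A policy optimal for the constraint $P^{(j)}$ has $P\le P^{(j)}$ and $Y\le Y^{(j)}$, so it also minimizes $P+\lambda^{(j)}Y$. Conclusion 2) follows with $q^*=X_m$ and $s^*=X_m-u_m$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm1}}
Take $\sigma=1$ and $K_0=\varepsilon\Gamma/2$. Then $B\le\varepsilon S$ and $2B\le\kappa<2B+2$. Set
\[
N=1/\eta,\qquad d=\lfloor B/(N+\tfrac12)\rfloor,\qquad z_0=B-d-n,\qquad \lambda_0=2\eta .
\]
For $B\ge B_0$, these choices give
\begin{equation}\label{sizes}
\eta B/2\le d\le\eta B,\qquad n\le\eta d/4,\qquad (N-1)(d+n)<z_0,\qquad z_r<Nd .
\end{equation}
The short arrivals are $a_i=B-z_i\in[d,d+n]$, with probabilities $\xi_i\delta_i/B$ for $0\le i\le r$. The reset arrival has size $B+1$ and takes the remaining probability. The parameters range over the box
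\begin{equation}\label{box}
|\xi_r-\tfrac32|\le0.01,\qquad |\xi_i-\tfrac12|\le0.1\quad(i<r),\qquad |\chi_k-1|\le0.5 .
\end{equation}
All arrivals other than the reset then have total probability $O(\eta)$.

Define $\pi(q)=q$ for $q\le B$, and $\pi(q)=0$ for $B<q\le2B+1$. In these states the transmitter stays off while it can, and otherwise empties the buffer. One extra packet can thus lower the future backlog. We use this effect, together with the tuning arrivals, to cancel the delay cost.

\textbf{Part I. Condition (a)}

Let $\mathcal Y$ consist of the levels and the integers in
\[
(z_r,B]\ \cup\ \bigcup_{j=0}^{N-1}[jd,j(d+n)].
\]
By (\ref{sizes}), the last $N$ intervals lie below $z_0$. A short arrival takes the $j$th of them into the next one if $j<N-1$. From any other point of $\mathcal Y$, it produces a state above $z_r$, whose residual lies in $(z_r,B]\cup\{0\}$. All other arrivals lead to $0$ or to a level. This proves (a).

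\textbf{Part II. Estimates for $V$ and $U$}

We treat the two functions together. Let $(f,\ell,\nu)$ be $(V,\lambda_0,1)$ or $(U,1,0)$, and put $H(q)=\nu P_{q-\pi(q)}+f(\pi(q))$. Then
\[
f(y)-\ell y=\sum_a\alpha_a[H(y+a)-H(a)].
\]
The reset term is $O(\eta B)$ by (\ref{windows}). Every other bracket is $O(B+\max|f|)$, and these brackets have total weight $O(\eta)$. Hence
\begin{equation}\label{global}
f(y)=\ell y+O(\eta B).
\end{equation}

Write $w(y)=f(y+1)-f(y)$, so that
\begin{equation}\label{incr}
w(y)=\ell+\sum_a\alpha_a[H(y+a+1)-H(y+a)].
\end{equation}
Define $\rho_i=[f(z_{i+1})-f(z_i)-\nu\Delta_i]/\delta_i$ and $M=\max_i|\rho_i|$. The increment $H(q+1)-H(q)$ takes one of four forms.
\begin{enumerate}
\item For $q<B$, it is $w(q)$.
\item For $q=B$, it is $J:=\nu P_{B+1}-f(B)$. By (\ref{global}), $J/B=2+O(\eta)$ for $V$, and $J/B=-1+O(\eta)$ for $U$.
\item For $B<q\le2B$, it lies in $[0,\eta]$.
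\item For large $q$ and $q+1$, it lies in $\nu[\frac12,4]$ if $\pi(q)=\pi(q+1)$. If instead $q\le\tau_i<q+1$, it equals
\[
\rho_i\delta_i+\nu\big\{C(q+1-z_{i+1})-C(\tau_i-z_{i+1})+C(\tau_i-z_i)-C(q-z_i)\big\},
\]
and the expression in braces lies in $[\frac12,4]$.
\end{enumerate}

If $y>z_r$, all short arrivals give states above $B$, and no switching point is crossed in (\ref{incr}). Therefore
\begin{equation}\label{top}
w(y)=\ell+O(\eta),\qquad z_r<y<B .
\end{equation}
If $z_0\le y\le z_r$, all short arrivals give states above $z_r$, so (\ref{top}) applies to terms of the first form. The second form occurs for $a_i$ exactly when $y=z_i$. The $k$th tuning arrival crosses $\tau_r$ exactly when $y=u_k$. Links can only cross points $\tau_i$ with $\delta_i\le3$. Thus, for $z_0\le y<B$,
\begin{equation}\label{middle}
w(y)=\ell+\sum_{i=0}^r\mathbf 1\{y=z_i\}\frac{\xi_i\delta_iJ}{B}+\sum_{k=0}^m\mathbf 1\{y=u_k\}\,3\chi_k\rho_r+O(\eta(1+M)).
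\end{equation}
Summing over $z_i\le y<z_{i+1}$ gives
\begin{equation}\label{rho}
\rho_i=\ell-\nu\frac{\Delta_i}{\delta_i}+\xi_i\frac JB+\sum_{k=0}^m\mathbf 1\{i=i(k)\}\chi_k\rho_r+O(\eta(1+M)).
\end{equation}
By (\ref{windows}), $\Delta_i/\delta_i$ is $1+O(\eta)$ for $i<r$, and $3+O(\eta)$ for $i=r$. Applying (\ref{rho}) first to $i=r$ and then to $i<r$ gives $M=O(1+\eta M)$. Hence $M=O(1)$, uniformly over the box.

\textbf{Part III. Condition (b)}

Condition (b) asks for a common zero of the continuous functions
\[
F_i=\frac{V(z_{i+1})-V(z_i)-\Delta_i^*}{\delta_i},\qquad F_k'=\frac{U(v_k)-U(u_k)+\eta^{k+1}/2}{3}.
\]
By (\ref{rho}),
\begin{align*}
F_r&=2\xi_r-3+O(\eta),\\
F_i&=2\xi_i-1+\sum_{k=0}^m\mathbf 1\{i=i(k)\}\chi_k(2\xi_r-3)+O(\eta),\qquad i<r,\\
F_k'&=-\tfrac12(\chi_k-1)-(\xi_{i(k)}-\tfrac12)-\chi_k(\xi_r-\tfrac32)+O(\eta).
\end{align*}
We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to coordinate $i$.

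Pair $F_i$ with $\xi_i$ and $F_k'$ with $\chi_k$. On the corresponding faces of (\ref{box}), and up to $O(\eta)$, the function $F_r$ equals $\pm0.02$, each other $F_i$ is within $0.03$ of $\pm0.2$, and $F_k'$ is within $0.115$ of $\mp0.25$. A zero therefore exists. We fix the parameters at this zero.

\textbf{Part IV. Condition (c)}

Now let $f=V$. By (b), we have $0\le\rho_i\delta_i\le\zeta$. All increments of the second, third, and fourth forms are thus nonnegative, and those of the fourth form are at most $5$. Downward induction in (\ref{incr}) gives $w(y)\ge2\eta$ for all $y$.

If $q\le B$, transmitting costs at least $\kappa\ge2B$, whereas staying off costs $V(q)=O(\eta B)$. If $B<q\le2B+1$, leaving $z\ge1$ packets instead of none saves at most $\eta z$ in power, and adds $V(z)\ge2\eta z$. So (c) holds in these states.

Consider a large state. Let $y$ be a residual that is not a level, and let $z$ be the next level above it. We claim that
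\begin{equation}\label{flat}
V(z)-V(y)=O(\eta)(z-y).
\end{equation}
For $y>z_0$, this follows from (\ref{middle}). For $y<z_0$, sum (\ref{incr}) from $y$ to $z_0-1$ and use $z_0+a_i\le B$. This gives
\[
V(z_0)-V(y)=O(\eta)(z_0-y)+\sum_{i=0}^r\alpha_{a_i}[V(z_0+a_i)-V(y+a_i)].
\]
If $z_0-y<d-n$, then $y+a_i>z_r$, and each bracket is $O(z_0-y)$ by (\ref{top}). Otherwise, each bracket is $O(\eta B)=O(z_0-y)$ by (\ref{global}) and (\ref{sizes}). The short arrivals have total probability $O(\eta)$, so (\ref{flat}) follows.

Leaving $z$ instead of $y$ saves at least $(1-\eta)(z-y)$ in power. By (\ref{flat}), the level $z$ is better than $y$ by at least $1/2$. Lemma \ref{levels} completes the proof of (c), and Lemma \ref{fold} gives the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}
Take $\sigma=-1$, so that $P_s=-C(s)$. It suffices to verify the conditions of Lemma \ref{fold}. This gives the concave statement, and negating the power function reflects $\mathcal R$, which gives the convex statement.

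Set $z_0=0$, so that $z_r=n$ and $d=B-n$. The short arrivals are $a_i=B-z_i$, with probabilities $p_i$ for $1\le i\le r$. The reset arrival has size $s_1$ and takes the remaining probability. It lies above all switching points, so $\pi$ responds with residual $0$. For $q\le2B+1$, define $\pi(q)=\min\{q,B\}$. The parameters range over the compact convex set
\begin{equation}\label{domain}
\tfrac32\le\lambda_0\le\tfrac52,\qquad p_i\ge0,\qquad p:=\sum_{i=1}^r p_i\le0.01,\qquad 0\le\chi_k\le2 .
\end{equation}
The reset probability is $1-p-O(\eta)$. Short arrivals always lead into $(n,B]$. Hence (a) holds when $\mathcal Y$ consists of the levels and the integers in $(n,B]$.

\textbf{Part I. A Candidate for $V$}

Define $V^*$ on the levels by $V^*(0)=0$ and the increments $\Delta_i^*$. Put $\mu_i^*=\Delta_i^*/\delta_i$. The number $-\Delta_i/\delta_i$ is the mean of $C'$ over $[\tau_i-z_{i+1},\tau_i-z_i]$. These intervals are disjoint and move left as $i$ increases, so consecutive means decrease by at least $2\gamma$. Therefore $\mu_i^*$ is increasing in $i$, and $\mu_i^*=-1+O(\eta)$.

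For large $q$, set $H(q)=-C(q-\pi(q))+V^*(\pi(q))$. By Lemma \ref{levels}, this equals $\min_i\{-C(q-z_i)+V^*(z_i)\}$. Thus $H$ is concave on each of the two ranges of large states. Its increments are $-1+O(\eta)$ near $s_0$ and $-3+O(\eta)$ near $s_1$.

Set $H(q)=V^*(B)-C(q-B)$ for $B\le q\le2B$, and define
\begin{equation}\label{cand}
f(y)=\lambda_0y+\sum_a\alpha_aH(y+a)-g,\qquad H(q)=f(q)\quad(n<q<B),
\end{equation}
where $g$ is chosen so that $f(B)=V^*(B)$. This definition is not circular. For $y>n$, it uses $H$ only above $B$. For $y\le n$, it uses $H$ only above $n$.

On $(n,B]$, the function $f$ is concave, with increments $\lambda_0-3(1-p)+O(\eta)$. The jump in the slope of $H$ at $B$ is
\[
J=-C(1)-[f(B)-f(B-1)]=3(1-p)-\lambda_0+O(\eta)\in[\tfrac13,2].
\]
Consequently, $H(q)-J(q-B)^+$ is concave on $(n,2B]$, with increments $-J+O(\eta)$. Substituting into (\ref{cand}) gives
\begin{equation}\label{split}
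f(y)=\tilde f(y)+J\sum_{i=1}^rp_i(y-z_i)^+ ,
\end{equation}
where $\tilde f$ is concave on $[0,B]$. All its increments equal $\lambda_0-3(1-p)-pJ+O(\eta)$.

Let $\mu_i=[\tilde f(z_{i+1})-\tilde f(z_i)]/\delta_i$. Then $\mu_i$ is nonincreasing, and $\mu_0-\mu_r=O(\eta)$. By (\ref{split}), the function $f$ agrees with $V^*$ on the levels if
\begin{equation}\label{match}
\mu_i+J\sum_{j=1}^ip_j=\mu_i^*,\qquad 0\le i\le r .
\end{equation}
In that case, $H(q)=P_{q-\pi(q)}+f(\pi(q))$ in every state used in (\ref{cand}). Uniqueness in (\ref{poisson}) then gives $f=V$.

\textbf{Part II. An Estimate for $U$}

For each arrival size in use, $\pi(y+a)$ is constant on $n\le y\le B$. Hence $U$ has unit increments there, and $U(B)-U(n)=d$.

Let $M=\max_{i<r}|U(z_{i+1})-U(z_i)|/\delta_i$. The $k$th tuning arrival leads to $B$ when $y\le u_k$, and to $n$ otherwise. For $y<n$, we thus have
\[
U(y+1)-U(y)=1+\sum_{i:\,z_i>y}p_i-\sum_{k=0}^m3\chi_k\mathbf 1\{y=u_k\}+O(\eta M),
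\]
where the error term comes from the links. Summing between adjacent levels gives $M=O(1+\eta M)$, so $M=O(1)$. It follows that
\begin{equation}\label{uest}
\big|\,[U(v_k)-U(u_k)]/3-(1-\chi_k)\,\big|\le0.01+O(\eta).
\end{equation}

\textbf{Part III. Condition (b)}

Consider the continuous map on (\ref{domain}) given by
\begin{align*}
\lambda_0&\mapsto\lambda_0+\mu_0^*-\mu_0,\\
p_i&\mapsto(\mu_i^*-\mu_{i-1}^*+\mu_{i-1}-\mu_i)/J,\\
\chi_k&\mapsto\chi_k+[U(v_k)-U(u_k)+\eta^{k+1}/2]/3 .
\end{align*}
The new $\lambda_0$ is $2-p(3-J)+O(\eta)$. The new $p_i$ are nonnegative, and their sum telescopes to $O(\eta)$. By (\ref{uest}), the new $\chi_k$ is within $0.01+O(\eta)$ of $1$. The map therefore sends (\ref{domain}) into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, the first two lines imply (\ref{match}), and the third is the required equation for $U$. This proves (b). It also shows that $p=O(\eta)$.

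\textbf{Part IV. Condition (c)}

By (\ref{split}) and $\mu_0=\mu_0^*$, all increments of $V$ are $-1+O(\eta)$. For $q\le2B$, the cost $-C(q-z)+V(z)$ therefore falls by at least $1/2$ whenever $z$ increases by one. The largest feasible residual, which is $\pi(q)$, is best by this margin.

For large $q$, note from (\ref{split}) that $V$ is concave on each interval $[z_i,z_{i+1}]$. The second differences of $-C(q-z)$ in $z$ are at most $-4\gamma$. Every interior integer of such an interval is thus worse than the better endpoint by at least $2\gamma$. Lemma \ref{levels} completes the proof of (c). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}
Every vertex of $\mathcal R$ is the unique point minimizing $\sigma P+\lambda Y$ for some $\sigma\in\{1,-1\}$ and some real $\lambda$. For a vertex of $\mathcal L$, we can take $\sigma=1$. Among the policies attaining the vertex, choose an extreme point $x$ of $\mathcal X$ that minimizes $\sigma\sum(q-z)^2x_{q,z}$. An extreme point of $\mathcal X$ is determined by its support, so it suffices to count supports.

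An \emph{exchange} moves a small equal mass from $(q,z)$ and $(q',z')$ to $(q,z')$ and $(q',z)$. It preserves both marginals. If the new pairs are feasible, it therefore preserves membership in $\mathcal X$ and the value of $Y$.

\textbf{Part I. The Case $\sigma=1$}

Suppose that the support contains $(q,z)$ and $(q',z')$ with $z'<z<q<q'$. The exchange replaces two positive rates by two rates strictly between them with the same sum. It does not increase $P$, and it strictly decreases the sum of squares. This contradicts the choice of $x$.

The support pairs with $z<q$ thus form a chain in the coordinatewise order. Such a chain is a subset of one of at most $2^{Q+B}$ monotone lattice paths, each with $Q+B+1$ points. There are at most $2^{B+1}$ choices for the pairs with $z=q$. This gives $2^{O(Q)}$ supports.

\textbf{Part II. The Case $\sigma=-1$}

Here $P_s$ is convex on all rates. Suppose that the support contains $(q,z)$ and $(q',z')$ with
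\begin{equation}\label{cross}
z<z'\le q<q',\qquad q'-z\le S .
\end{equation}
The exchange is feasible and moves the two rates apart. It does not decrease $P$, and it strictly increases the sum of squares. So (\ref{cross}) cannot occur.

Divide the integers into blocks of length $S$. For a feasible pair, $q$ lies in the block of $z$ or in the next one. Represent a pair of the first kind by the interval $[z,q]$, and a pair of the second kind by $[q-S,z]$. Each interval lies within one block. Two intervals $[a,b]$ and $[a',b']$ of the same kind with $a<a'\le b<b'$ would give (\ref{cross}).

Now draw $[a,b]$ as the chord from $2a$ to $2b+1$ on $2Q+2$ points in convex position. Chords of the same kind do not cross, so they form a subgraph of a triangulation. There are at most $4^{2Q}$ triangulations, each with $4Q+1$ edges. Hence there are again $2^{O(Q)}$ supports. \hfill$\blacksquare$

\end{document}
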